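\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}[1]{{\rm tr}\left[#1\right]}
\newcommand{\rank}[1]{{\rm rank}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ri}{\mathsf{i}}
\newcommand{\rj}{\mathsf{j}}

\title{\Large\textbf{Optimal finite-size corrections to Landauer's Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A thermal reservoir of finite dimension $d$ forces the heat of erasure above Landauer's limit. We determine the size of this excess in two settings. When only $d$ and the entropy decrease $\Delta S$ of the system are prescribed, we find the exact minimal heat, including the case $\Delta S<0$ left open by Reeb and Wolf. When the initial and final system states are fixed, with $\Delta S\neq0$ and without a decrease in rank, we prove that the minimal entropy production is $(2\pi^2+o(1))(\Delta S)^2/\log^2d$ as $d\to\infty$. This is $\pi^2$ times the Reeb--Wolf correction. The lower bound is explicit, and it shows that the erasure protocol of Lipka-Bartosik and Perarnau-Llobet is asymptotically optimal. More generally, for any fixed transformation that changes the spectrum and does not decrease the rank, the minimum is asymptotic to a constant times $\log^{-2k}d$, where $k$ is the order of the first moment of the surprisal that changes. The constant is given by a variational problem for a Fisher information of order $k$.
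\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Lowering the entropy of a memory by $\Delta S$ releases heat $\Delta Q\geq\Delta S/\beta$ into a reservoir at inverse temperature $\beta$. This is \emph{Landauer's Principle} \cite{Lan61}. Reeb and Wolf \cite{RW14} proved it for arbitrary unitary interactions with an initially thermal and uncorrelated reservoir. They also showed that a reservoir of finite dimension $d$ cannot reach the limit unless $\Delta S=0$. For $\Delta S\geq0$ their main finite-size theorem reads
\begin{equation}\label{eq:RW}
\beta\Delta Q~\geq~\Delta S+M(\Delta S,d)\,,\qquad\text{where}\quad M(x,d)=\frac{(2+o(1))\,x^2}{\log^2d}
\end{equation}
for fixed $x$ and $d\to\infty$. The function $M$ is recalled in Eq.\ (\ref{eq:M}).

The bound (\ref{eq:RW}) is attained by a system as large as the reservoir. Usually, however, the system is small, and Reeb and Wolf asked whether the bound can be tight when the system dimension $d_S$ is fixed. For the erasure of one bit by a reservoir of $n$ qubits, (\ref{eq:RW}) demands an excess of about $2/n^2$, whereas the best known protocol, due to Lipka-Bartosik and Perarnau-Llobet \cite{LP24}, has an excess of about $2\pi^2/n^2$. A second question from \cite{RW14} concerns $\Delta S<0$, where the bound proved there is never tight. The present paper answers both questions.

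\medskip

The first result (Theorem \ref{thm:exact}) is the optimal lower bound on $\beta\Delta Q$ in terms of $\Delta S$ and $d$ alone, for every $d\geq2$ and both signs of $\Delta S$. The inequality in (\ref{eq:RW}) stays true and tight down to an explicit threshold $\Delta S=x_d\approx1-\log d$. Below the threshold, entanglement between system and reservoir allows strictly smaller values of $\beta\Delta Q$.

The second result (Theorem \ref{thm:explicit}) improves (\ref{eq:RW}) for small systems and large reservoirs. With $L=\log d$ and $K=2+\log d_S$, every process satisfies
\begin{equation}\label{eq:introexplicit}
\beta\Delta Q~\geq~\Delta S+2\pi^2\,\frac{\big(|\Delta S|-8K/\sqrt L\big)_+^2}{\big(L+6K\sqrt L\big)^2}~.
\end{equation}
For fixed $d_S$ and $\Delta S\neq0$, this raises the constant $2$ in (\ref{eq:RW}) to $2\pi^2$, and so closes the gap between \cite{RW14} and \cite{LP24}.

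The third result (Theorem \ref{thm:asymptotic}) gives the exact leading term of the minimal excess, as $d\to\infty$, for every fixed transformation $\rho\mapsto\rho'$ that changes the spectrum and does not decrease the rank. The term is $2\pi^2(\Delta S)^2/\log^2d$ whenever $\Delta S\neq0$, so the constant in (\ref{eq:introexplicit}) is optimal for each such pair of states. When $\Delta S=0$, the corrections in (\ref{eq:RW}) and (\ref{eq:introexplicit}) vanish, but the true excess does not. It then decays like $\log^{-2k}d$ with some $k\geq2$, and every $k$ occurs.

Section \ref{sec:exact} contains the first result and Section \ref{sec:fixed} the lower bounds for a given system. The matching processes are constructed in Section \ref{sec:attain}.

\section{Setup and notation}\label{sec:setup}

\subsection{Setup of the process}
We use the framework of \cite{RW14}. A \emph{process} consists of the following data:
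\begin{enumerate}
\item[(a)] a system $S$ and a reservoir $R$ of finite dimensions $d_S$ and $d$;
\item[(b)] a thermal state $\rho_R=e^{-\beta H}/\tr{e^{-\beta H}}$ for a Hamiltonian $H$ on $R$, with $\beta=\pm\infty$ understood as a limit;
\item[(c)] a state $\rho_S$, the joint initial state being $\rho_S\otimes\rho_R$;
\item[(d)] a unitary $U$, which produces $\rho'_{SR}=U(\rho_S\otimes\rho_R)U^\dagger$ with marginals $\rho'_S$ and $\rho'_R$.
\end{enumerate}
We write $\Delta S=S(\rho_S)-S(\rho'_S)$ and $\Delta Q=\tr{H(\rho'_R-\rho_R)}$. The excess over Landauer's limit, $\Sigma:=\beta\Delta Q-\Delta S$, is the \emph{entropy production}. Every process obeys the identities \cite{ELV10,RW14}
\begin{align}
\Delta S~&=~S(\rho'_R)-S(\rho_R)-I(S':R')\,,\label{eq:secondlaw}\\
\Sigma~&=~I(S':R')+D(\rho'_R\|\rho_R)~=~D(\rho'_{SR}\|\rho'_S\otimes\rho_R)\,.\label{eq:equality}
\end{align}
For two states $\rho,\rho'$ of the same system, we define
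\begin{equation}
\Sigma_d(\rho\to\rho')~:=~\inf\big\{\,\Sigma~\big|~\rho_S=\rho,~\rho'_S=\rho',~\dim R\leq d\,\big\}\,.
\end{equation}
The infimum runs over Hamiltonians, temperatures and unitaries, and the final state must be reached exactly. If the two states have the same spectrum, then $\Sigma_d=0$. If $\rank{\rho'}<\rank{\rho}$, then $\Sigma_d=\infty$, because the first argument of the last relative entropy in (\ref{eq:equality}) has larger rank than the second. Theorem \ref{thm:asymptotic} covers all remaining pairs.

\subsection{Differences to previous works}\label{sec:previous}
The closest works are \cite{RW14} and \cite{LP24}. The bound (\ref{eq:RW}) comes from an entropy inequality for the reservoir alone \cite{RW15}, so it cannot detect that the system is small. Our proof of (\ref{eq:introexplicit}) compares the spectra of $\rho_S\otimes\rho_R$ and $\rho'_S\otimes\rho_R$. For $\Delta S<0$, the bound of \cite{RW14} is
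\begin{equation}\label{eq:RWneg}
\beta\Delta Q~\geq~N-\sqrt{N^2-2N\Delta S}\,,
\end{equation}
where $N=N(d)$ is the largest heat capacity in dimension $d$. The expression $\Delta S+M(\Delta S,d)$ is mentioned there as a candidate for a better bound. Theorem \ref{thm:exact} determines exactly where this candidate is valid.

Lipka-Bartosik and Perarnau-Llobet \cite{LP24} proved that the entropy production of erasure decays at best like $1/n$ for $n$ non-interacting reservoir particles. They also found an interacting reservoir of $n$ qubits that erases a maximally mixed qubit, up to a vanishing error, with $\Sigma\simeq2\pi^2/n^2$. For general reservoirs they rely on the lower bound (\ref{eq:RW}). Their reservoir has exponentially growing degeneracies and an energy distribution of sine-squared shape, and we take this design from them. The matching lower bound, and the construction for arbitrary pairs of states, are the new contributions here.

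Sequences of collisions with small thermal machines are optimized in \cite{Tar24,MS26}. The best unitary for a given reservoir is studied in \cite{MMO16,SBC24}, and corrections in terms of the heat capacity of a given reservoir appear in \cite{RAM18,TSL20}. We optimize over all reservoirs of a given size and all unitaries. The variance of the surprisal is known to enter finite-size corrections in other models of erasure \cite{RAM18,BNW22}. In our setting it gives the leading term when the entropy is unchanged and the variance is not.

\subsection{Notation}
Logarithms are natural, $x_+=\max\{x,0\}$, and $L:=\log d$ with $d\geq2$. The symbols $S(\cdot)$, $D(\cdot\|\cdot)$ and $I(S':R')$ denote the von Neumann entropy, the relative entropy, and the mutual information of $\rho'_{SR}$. For $0\leq s,r\leq1-1/d$ we put
\begin{equation}
\tau_r:={\rm diag}\Big(1-r,\frac r{d-1},\ldots,\frac r{d-1}\Big)\,,\qquad h(r):=S(\tau_r)\,,\qquad D_2(s\|r):=D(\tau_s\|\tau_r)\,.
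\end{equation}
The function $h$ is an increasing bijection onto $[0,L]$, with $h'(r)=\log\frac{(1-r)(d-1)}r$. For $|x|\leq L$, let
\begin{equation}\label{eq:M}
M(x,d)~:=~\min\big\{D_2(s\|r)~\big|~h(s)-h(r)=x\big\}\,.
\end{equation}
This function is convex in $x$ \cite[Theorem 2]{RW15}.

The \emph{surprisal} of a state with eigenvalues $p_i$ is the random variable that equals $-\log p_i$ with probability $p_i$. Its moments are $m_k(\rho):=\tr{\rho(-\log\rho)^k}$, so $m_1$ is the entropy. In Section \ref{sec:fixed}, $A$, $B$ and $X$ are independent surprisals of $\rho_S$, $\rho'_S$ and $\rho_R$. They are non-negative, and
\begin{equation}\label{eq:surprisal}
\E A-\E B=\Delta S\,,\qquad\E e^A\leq d_S\,,\qquad\E e^B\leq d_S\,,\qquad\E e^X\leq d\,.
\end{equation}

\section{The optimal bound in terms of $\Delta S$ and $d$}\label{sec:exact}
Taking a reservoir from the thermal state $\tau_r$ to the state $\tau_s$ gives $\beta\Delta Q=Q(s,r)$, where
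\begin{equation}
Q(s,r)~:=~h(s)-h(r)+D_2(s\|r)\,.
\end{equation}
For $r>0$ this equals $(s-r)h'(r)$. For $x\in[-2L,L]$ we define
\begin{equation}\label{eq:Qd}
Q_d(x)~:=~\min_{0\leq s,r\leq1-1/d}\big\{\,Q(s,r)~\big|~|x+h(r)|\leq h(s)\,\big\}\,.
\end{equation}
The minimum exists in $(-\infty,\infty]$ by compactness and lower semicontinuity. Finally, let $z_d>0$ solve $z_de^{1+z_d}=d-1$, and put
\begin{equation}
x_d~:=~-z_d-\log(1+z_d)~=~1-\log d+o(1)\qquad(d\to\infty)\,.
\end{equation}

\begin{theorem}[Optimal Landauer bound for either sign of $\Delta S$]\label{thm:exact}
Let $2\leq d<\infty$.
\begin{enumerate}
\item[(i)] Every process with a $d$-dimensional reservoir has $\Delta S\in[-2L,L]$ and
\begin{equation}
\beta\Delta Q~\geq~Q_d(\Delta S)\,.
\end{equation}
For each value of $\Delta S$ in this range, a process with $d_S=d^2$ attains equality.
\item[(ii)] For $x_d\leq x\leq L$ one has $Q_d(x)=x+M(x,d)$. For $-L\leq x<x_d$ one has $Q_d(x)<x+M(x,d)$.
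\item[(iii)] If $\rho'_{SR}$ is separable, in particular if the process is classical, then $\Delta S\geq-L$ and $\beta\Delta Q\geq\Delta S+M(\Delta S,d)$. For each $\Delta S\in[-L,L]$, a classical process attains equality.
\end{enumerate}
\end{theorem}

\subsection{Relative entropy with both entropies prescribed}
The inequality of \cite{RW15} bounds a relative entropy by the difference of two entropies. We need to control the two entropies separately. The tool is a result of Sakai and Iwata \cite[Lemma 6]{SI16}, whose case $\gamma=2$ goes back to \cite{HT01}: if $\tau$ is a $d$-dimensional state with $S(\tau)=h(r)$, then
\begin{equation}\label{eq:SI}
\tr{\tau^\gamma}~\leq~\tr{\tau_r^\gamma}\qquad\text{for all }\gamma\in(0,\infty)\,.
\end{equation}

\begin{lemma}[Two-entropy inequality]\label{lem:two}
If $\sigma,\tau$ are $d$-dimensional states with $S(\sigma)=h(s)$ and $S(\tau)=h(r)$, then $D(\sigma\|\tau)\geq D_2(s\|r)$.
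\end{lemma}
\begin{proof}
Assume $D(\sigma\|\tau)<\infty$. If $r=0$, then $\tau$ is pure, so $\sigma=\tau$ and both sides vanish. If $r=1-1/d$, both sides equal $L-h(s)$. Now let $0<r<1-1/d$. The relative entropy of $\sigma$ with respect to $\tau^\gamma/\tr{\tau^\gamma}$ is non-negative. Together with (\ref{eq:SI}), this gives
\[
-\tr{\sigma\log\tau}~\geq~\frac{h(s)-\log\tr{\tau^\gamma}}\gamma~\geq~\frac{h(s)-\log\tr{\tau_r^\gamma}}\gamma\qquad(\gamma>0)\,.
\]
For $0<s<1-1/d$, take $\gamma=h'(s)/h'(r)$. Then $\tau_r^\gamma\propto\tau_s$, and the last expression equals $-\tr{\tau_s\log\tau_r}$. For $s=0$ and $s=1-1/d$, this value is reached in the limits $\gamma\to\infty$ and $\gamma\to0$, respectively. Subtracting $h(s)$ proves the claim.
\end{proof}

\subsection{Proof of the optimal bound}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Define $s,r$ by $h(s)=S(\rho'_R)$ and $h(r)=S(\rho_R)$. By (\ref{eq:secondlaw}), (\ref{eq:equality}) and Lemma \ref{lem:two},
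\begin{equation}\label{eq:sr}
\beta\Delta Q~\geq~Q(s,r)\,,\qquad\Delta S+h(r)~=~h(s)-I(S':R')\,.
\end{equation}
Subadditivity and the Araki--Lieb inequality give $0\leq I(S':R')\leq2h(s)$. Hence $|\Delta S+h(r)|\leq h(s)$, which proves both the range of $\Delta S$ and the bound.

For equality we adapt a partial swap from \cite{RW14}. Let $(s,r)$ be a minimizer in (\ref{eq:Qd}), let $S=S_1S_2$ consist of two $d$-dimensional parts, and let $\psi$ be a pure state of $S$ with both marginals equal to $\tau_s$. Take $\rho_R=\tau_r$ and $\rho_S=(1-t)\psi+t\,\tau_s\otimes\tau_s$, and swap $S_1$ with $R$. Then $\rho'_R=\tau_s$, so $\beta\Delta Q=Q(s,r)$. Moreover $\Delta S=S(\rho_S)-h(r)-h(s)$. As $t$ runs through $[0,1]$, the entropy $S(\rho_S)$ takes every value in $[0,2h(s)]$, so some $t$ gives $\Delta S=x$.

\medskip

(ii) Write $\widetilde Q(x):=x+M(x,d)$. This is the minimum of $Q(s,r)$ subject to $h(s)-h(r)=x$, so $Q_d\leq\widetilde Q$ on $[-L,L]$. Put $\phi(r):=rh'(r)$, with $\phi(0)=0$. Since $h'\geq0$,
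\begin{equation}\label{eq:szero}
Q(s,r)~\geq~Q(0,r)~=~-\phi(r)\,.
\end{equation}
The derivative $\phi'(r)=h'(r)-1/(1-r)$ is strictly decreasing, and it vanishes at $r_*=z_d/(1+z_d)$. At this point $\phi(r_*)=z_d$ and $h(r_*)=\phi(r_*)-\log(1-r_*)=-x_d$. Therefore $\widetilde Q$ attains its global minimum $-z_d$ at $x_d$. Being convex, $\widetilde Q$ is non-decreasing on $[x_d,L]$.

Let $x\geq x_d$. Every pair admissible in (\ref{eq:Qd}) has $h(s)-h(r)\geq x$, and thus $Q(s,r)\geq\widetilde Q(h(s)-h(r))\geq\widetilde Q(x)$. This proves $Q_d(x)=\widetilde Q(x)$.

Let $-L\leq x<x_d$, and define $r_x>r_*$ by $h(r_x)=-x$. As $\phi$ decreases beyond $r_*$, Eq.\ (\ref{eq:szero}) shows that
\begin{equation}\label{eq:classicalregion}
h(r)\geq-x\qquad\Longrightarrow\qquad Q(s,r)~\geq~-\phi(r_x)~=~Q(0,r_x)\,.
\end{equation}
All pairs with $h(s)-h(r)=x$ satisfy the premise, so $\widetilde Q(x)=-\phi(r_x)$. For small $s>0$, define $r<r_x$ by $h(r)=h(r_x)-h(s)$. This pair is admissible in (\ref{eq:Qd}). Near $r_x$, the derivative $h'$ is bounded, and $\phi'$ is bounded above by a negative constant. Hence there are $C_1,C_2>0$ such that
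\[
Q(s,r)~=~sh'(r)-\phi(r)~\leq~-\phi(r_x)+C_1s-C_2h(s)\,.
\]
Since $h(s)/s\to\infty$ as $s\to0$, we obtain $Q_d(x)<\widetilde Q(x)$.

\medskip

(iii) A separable state has non-negative conditional entropies, by concavity of the conditional entropy. So $I(S':R')\leq h(s)$, and (\ref{eq:sr}) gives $\Delta S\geq-h(r)\geq-L$. The bound follows from (i) and (ii) if $\Delta S\geq x_d$, and from (\ref{eq:sr}) and (\ref{eq:classicalregion}) otherwise. As noted in \cite{RW14}, it is attained by swapping $\rho_S=\tau_s$ with $\rho_R=\tau_r$ for a minimizer of (\ref{eq:M}).
\end{proof}

\begin{example}[Qubit reservoir]
Let $d=2$ and $\Delta S=-\log2$. By (iii), a classical process has $\beta\Delta Q\geq0$. The pair $(s,r)=(0.02,0.283)$ is admissible in (\ref{eq:Qd}), and it yields a quantum process with $\beta\Delta Q<-0.24$. No process goes below $-z_2\approx-0.278$, whereas (\ref{eq:RWneg}) only gives $\beta\Delta Q\gtrsim-0.456$.
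\end{example}

\section{Finite-size corrections for a given system}\label{sec:fixed}
The optimal processes of Section \ref{sec:exact} use a system at least as large as the reservoir. We now take the size of the system into account.

\begin{theorem}[Explicit correction with the constant $2\pi^2$]\label{thm:explicit}
Let $L=\log d>0$ and $K=2+\log d_S$. Every process with system dimension $d_S$ and reservoir dimension at most $d$ satisfies
\begin{equation}\label{eq:explicit}
\beta\Delta Q~\geq~\Delta S+2\pi^2\,\frac{\big(|\Delta S|-8K/\sqrt L\big)_+^2}{\big(L+6K\sqrt L\big)^2}~.
\end{equation}
\end{theorem}

The correction is $(2\pi^2-o(1))(\Delta S)^2/L^2$ whenever $|\Delta S|$ stays bounded away from zero and $\log d_S=o(\sqrt L)$. The numbers $8$ and $6$ are not optimized, and for the erasure of one bit (\ref{eq:explicit}) overtakes (\ref{eq:RW}) only at a few thousand reservoir qubits. Comparing with the asymptotics of $M$ in (\ref{eq:RW}), and inserting $L=n\log2$, we obtain two immediate consequences.

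\begin{corollary}[Fixed system dimension]\label{cor:fixed}
\begin{enumerate}
\item[(i)] For fixed $d_S$ and $\Delta S>0$, no process attains the bound (\ref{eq:RW}) once $d$ is large enough.
\item[(ii)] Erasing a maximally mixed qubit with a reservoir of $n$ qubits, with an error that tends to zero as $n\to\infty$, requires $\Sigma\geq(2\pi^2-o(1))/n^2$. The value obtained in \cite{LP24} is therefore asymptotically optimal.
\end{enumerate}
\end{corollary}

To state the exact asymptotics we need the Fisher information of order $k\geq1$ (see e.g.\ \cite{Bob24}) and its infimum on the unit interval:
\begin{equation}\label{eq:Jk}
\cI_k(f)~:=~\int_\R\frac{f^{(k)}(t)^2}{f(t)}\,dt\,,\qquad J_k~:=~\inf_f\,\cI_k(f)\,.
\end{equation}
Here $f$ runs over the probability densities that vanish outside $[0,1]$ and whose $k$-th distributional derivative on $\R$ is an integrable function. We read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$.

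The choice $f\propto t^{2k}(1-t)^{2k}$ shows that $J_k<\infty$. By Cauchy--Schwarz, $k!=|\int t^kf^{(k)}|\leq\cI_k(f)^{1/2}$, so $J_k>0$. For $k=1$ one has $\cI_1(f)=4\int((\sqrt f)')^2$, and Wirtinger's inequality gives the classical value (cf.\ \cite{Hub74})
\begin{equation}\label{eq:J1}
J_1~=~4\pi^2\,,\qquad\text{attained by }f(t)=2\sin^2(\pi t)\text{ on }[0,1]\,.
\end{equation}

A finitely supported distribution is determined by its moments. Two states of the same system with different spectra therefore differ in some moment $m_k$.

\begin{theorem}[Exact leading correction for a fixed transformation]\label{thm:asymptotic}
Let $\rho,\rho'$ be states of a finite-dimensional system, with different spectra and $\rank{\rho'}\geq\rank{\rho}$. Let $k\geq1$ be the smallest integer with
\[
c~:=~\frac{m_k(\rho)-m_k(\rho')}{k!}~\neq~0\,.
\]
Then
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\,(\log d)^{2k}\;\Sigma_d(\rho\to\rho')~=~\tfrac12\,J_k\,c^2\,.
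\end{equation}
If $\Delta S=S(\rho)-S(\rho')\neq0$, then $k=1$ and, with an implied constant depending on $\rho$ and $\rho'$,
\begin{equation}\label{eq:limitone}
\Sigma_d(\rho\to\rho')~=~\frac{2\pi^2(\Delta S)^2}{\log^2d}\left(1+O\Big(\frac{\log\log d}{\sqrt{\log d}}\Big)\right).
\end{equation}
\end{theorem}

\begin{example}[Every exponent occurs]
Fix $k\geq1$. For $0\leq j\leq k$, take the eigenvalue $2^{1-k-j}$ with multiplicity $2^j\binom kj$. The even $j$ make up one normalized spectrum and the odd $j$ another. Let $\rho$ have the one of smaller rank, padded with zeros, and $\rho'$ the other. Up to sign, the $l$-th moments differ by
\[
2^{1-k}(\log2)^l\sum_{j=0}^k(-1)^j\binom kj(k-1+j)^l\,.
\]
This vanishes for $l<k$, and for $l=k$ it gives $|c|=2^{1-k}(\log2)^k$. For $k=2$ the transformation is $(\frac14,\frac14,\frac14,\frac14,0)\mapsto(\frac12,\frac18,\frac18,\frac18,\frac18)$. It leaves the entropy unchanged, and its minimal entropy production with $n$ reservoir qubits is asymptotic to $J_2/(8n^4)$.
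\end{example}

Both lower bounds come from one inequality, proved in Section \ref{sec:test}. Theorem \ref{thm:explicit} follows in Section \ref{sec:proofexplicit} and the lower bound in (\ref{eq:limit}) in Section \ref{sec:prooflower}. The upper bounds in Theorem \ref{thm:asymptotic} are the subject of Section \ref{sec:attain}.

\subsection{A Landauer bound for each test function}\label{sec:test}
The surprisal of $\rho'_{SR}$ is distributed as $X+A$, and that of $\rho'_S\otimes\rho_R$ as $X+B$. The next lemma says that a small entropy production makes these two distributions hard to tell apart.

\begin{lemma}[Test function bound]\label{lem:test}
Let $v\in C^1(\R)$ satisfy $|v|+|v'|\leq\lambda<1$ everywhere, and put $\varepsilon:=-\log(1-\lambda)$. Then every process satisfies
\begin{equation}\label{eq:test}
\Sigma~\geq~\E\big[v(X+A)-v(X+B)\big]-\frac1{1-\lambda}\,\E\Big[\frac{v(X+A)^2}2+\varepsilon\max_{|z|\leq\varepsilon}|v'(X+A+z)|\Big]\,.
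\end{equation}
\end{lemma}
\begin{proof}
Fix $y\in\R$ and consider $\Phi(z):=z-1+e^{-z}(1+v(y+z))$. This function tends to $+\infty$ as $z\to\pm\infty$, so it has a minimizer $z_0$. There $e^{z_0}=1+v(y+z_0)-v'(y+z_0)$, whence $|z_0|\leq\varepsilon$. The inequality $t-1\geq\log t$ gives $\Phi(z_0)\geq\log(1+v(y+z_0))$. Therefore, for all $y,y'\in\R$,
\begin{equation}\label{eq:pointwise}
y'-y~\geq~u(y)+1-e^{y-y'}\big(1+v(y')\big)\,,\qquad u(y):=\min_{|z|\leq\varepsilon}\log\big(1+v(y+z)\big)\,.
\end{equation}

Assume $\Sigma<\infty$. We expand the last relative entropy in (\ref{eq:equality}) in two eigenbases, as in \cite{NS09}. Let $e^{-y_i}$ and $e^{-y'_j}$ be the nonzero eigenvalues of $\rho'_{SR}$ and of $\rho'_S\otimes\rho_R$, and let $W_{ij}$ be the squared modulus of the overlap of the corresponding eigenvectors. Then $\sum_iW_{ij}\leq1$. Also $\sum_jW_{ij}=1$, because the support of the first state lies in that of the second. By (\ref{eq:pointwise}) and $1+v>0$,
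\begin{align*}
\Sigma~=~\sum_{i,j}W_{ij}\,e^{-y_i}(y'_j-y_i)~&\geq~\sum_ie^{-y_i}\big(u(y_i)+1\big)-\sum_je^{-y'_j}\big(1+v(y'_j)\big)\\
&=~\E\,u(X+A)-\E\,v(X+B)\,.
\end{align*}
Finally, $\log(1+v)\geq v-v^2/(2(1-\lambda))$, and the derivative of $\log(1+v)$ has modulus at most $|v'|/(1-\lambda)$. Inserting both estimates into the definition of $u$ gives (\ref{eq:test}).
\end{proof}

\subsection{The explicit correction}\label{sec:proofexplicit}
For a slowly varying $v$, the right-hand side of (\ref{eq:test}) is close to $\E[\Delta S\,v'(X)-v(X)^2/2]$. A tangent function makes the expression in brackets constant. Its poles must avoid the interval $[0,L]$, where $X$ essentially lives, and this is the origin of the factor $\pi^2$.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Put $L_S:=\log d_S$, $\eta:=1/\sqrt L$ and $w:=K\sqrt L=K/\eta$. Since $\Sigma\geq0$, we may assume $|\Delta S|>8K\eta$. From $|\Delta S|\leq L_S<K$ we then get $\eta<1/8$ and $w>16$.

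\emph{The test function.} Let $\Omega:=[0,L+L_S+w]$, with midpoint $x_0$, and let $\kappa:=\pi/(L+L_S+5w)$. On $\Omega$ define $T(x):=\kappa\tan(\kappa(x-x_0))$. The poles of the tangent lie at distance $2w$ from $\Omega$, and $\kappa\leq\pi/(5w)$. Thus, on $\Omega$,
\[
|T|\leq\kappa\cot(2w\kappa)\leq\frac1{2w}\,,\qquad T'=\kappa^2+T^2\leq\frac{0.65}{w^2}\,,\qquad|T''|=2|T|\,T'\leq\frac{T'}w\,.
\]
Extend $T$ to a $C^1$ function on $\R$ by letting $T'$ decay from its boundary value like $e^{-{\rm dist}(x,\Omega)/w}$. Then, for all $x,z\in\R$,
\begin{equation}\label{eq:Tprops}
|T(x)|\leq\frac{1.15}w\,,\qquad0<T'(x)\leq\frac{0.65}{w^2}\,,\qquad T'(x+z)\leq e^{|z|/w}\,T'(x)\,.
\end{equation}
We use $v:={\rm sgn}(\Delta S)\,t\,T$, with $0<t\leq2K$ to be chosen. By (\ref{eq:Tprops}), Lemma \ref{lem:test} applies with $\lambda:=2.4\,\eta\leq0.3$. Then $\varepsilon<1$ and $\varepsilon/(1-\lambda)\leq\lambda/(1-\lambda)^2\leq4.9\,\eta$. We estimate the three terms in (\ref{eq:test}) by means of $\bar T:=\E\,T'(X)$.

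\emph{The linear term.} For $a\geq0$, Eq.\ (\ref{eq:Tprops}) implies
\[
|T(x+a)-T(x)-aT'(x)|~\leq~T'(x)\,\frac{a^2e^{a/w}}{2w}\,.
\]
By (\ref{eq:surprisal}) and Markov's inequality, $\Prob(A>L_S+y)\leq e^{-y}$. With $\nu:=w/(w-1)\leq16/15$, it follows that
\[
\E\big[A^2e^{A/w}\big]\leq\int_0^\infty(L_S+y)^2e^{(L_S+y)/w}e^{-y}\,dy=\nu e^{L_S/w}\big((L_S+\nu)^2+\nu^2\big)\leq\nu e^\eta K^2\leq1.3K^2\,.
\]
The same holds for $B$. Since $K^2/w=K\eta$, independence gives
\begin{equation}\label{eq:linear}
\E\big[v(X+A)-v(X+B)\big]~\geq~t\,\bar T\,\big(|\Delta S|-1.3K\eta\big)\,.
\end{equation}

\emph{The derivative term.} Jensen's inequality gives $\E e^{A/w}\leq e^{L_S/w}$, and so
\begin{equation}\label{eq:shift}
\E\max_{|z|\leq\varepsilon}T'(X+A+z)~\leq~e^{(L_S+\varepsilon)/w}\,\bar T~\leq~e^\eta\,\bar T\,.
\end{equation}
The last term of (\ref{eq:test}) therefore subtracts at most $4.9\,\eta\,e^\eta\,t\bar T\leq2.8K\eta\,t\bar T$.

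\emph{The quadratic term.} We have $X+A\geq0$ and $\E e^{X+A}\leq e^{L+L_S}$, so $\Prob(X+A\notin\Omega)\leq e^{-w}$. Using $T^2=T'-\kappa^2$ on $\Omega$, together with (\ref{eq:Tprops}) and (\ref{eq:shift}),
\begin{equation}\label{eq:quadratic}
\E\,T(X+A)^2~\leq~e^\eta\,\bar T-\kappa^2+\Big(\kappa^2+\frac{1.15^2}{w^2}\Big)e^{-w}~\leq~e^\eta\,\bar T-\kappa^2\Big(1-\frac1w\Big)\,.
\end{equation}
For the last step, $L\leq w^2/4$ gives $1.15/(\kappa w)\leq1.15\,(w/4+6)/\pi\leq w$, and $(1+w^2)e^{-w}\leq1/w$ for $w\geq16$.

\emph{Conclusion.} Altogether,
\[
\Sigma~\geq~t\,\bar T\,\big(|\Delta S|-4.1K\eta\big)-\frac{t^2}{2(1-\lambda)}\Big(e^\eta\,\bar T-\kappa^2\Big(1-\frac1w\Big)\Big)\,.
\]
Choose $t:=2(1-\lambda)e^{-\eta}(|\Delta S|-4.1K\eta)$, which lies in $(0,2K]$. The terms containing $\bar T$ cancel, leaving
\[
\Sigma~\geq~2\kappa^2\,(1-\lambda)\,e^{-2\eta}\,(1-1/w)\,\big(|\Delta S|-4.1K\eta\big)^2\,.
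\]
As $1/w\leq\eta/2$ and $\eta<1/8$, we have $(1-\lambda)e^{-2\eta}(1-1/w)\geq1-4.9\eta\geq(1-3.5\eta)^2$. Moreover $(1-3.5\eta)(|\Delta S|-4.1K\eta)\geq|\Delta S|-8K\eta$ and $\kappa\geq\pi/(L+6w)$. This proves (\ref{eq:explicit}).
\end{proof}

\subsection{The lower bound at every order}\label{sec:prooflower}
\begin{proof}[Proof of the lower bound in (\ref{eq:limit})]
Consider processes $\rho\mapsto\rho'$ with $\dim R\leq d$, along a sequence $d\to\infty$ for which $L^{2k}\Sigma\to\Lambda<\infty$. We have to show that $\Lambda\geq J_kc^2/2$.

We have $X\geq0$, and (\ref{eq:surprisal}) gives $\Prob(X/L>1+y)\leq e^{-yL}$ for $y>0$. Along a subsequence, the law of $X/L$ thus converges weakly to a probability measure $\mu$ on $[0,1]$.

Fix $\varphi\in C_c^\infty(\R)$ and put $v(y):=L^{-k}\varphi(y/L)$. For large $L$, Lemma \ref{lem:test} applies with $\lambda,\varepsilon=O(L^{-k})$, and $v'=O(L^{-k-1})$. The variables $A$ and $B$ are bounded, do not depend on $d$, and have equal moments below order $k$. Taylor's formula gives, uniformly in $x$,
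\begin{align*}
\E\big[v(x+A)-v(x+B)\big]~&=~c\,L^{-2k}\varphi^{(k)}(x/L)+O(L^{-2k-1})\,,\\
\E\,v(x+A)^2~&=~L^{-2k}\varphi(x/L)^2+O(L^{-2k-1})\,.
\end{align*}
In the limit, (\ref{eq:test}) becomes $\Lambda\geq\int(c\,\varphi^{(k)}-\varphi^2/2)\,d\mu$. Applying this to all real multiples of $\varphi$, we get
\[
\Big(\int\varphi^{(k)}\,d\mu\Big)^2~\leq~\frac{2\Lambda}{c^2}\int\varphi^2\,d\mu\qquad\text{for all }\varphi\in C_c^\infty(\R)\,.
\]
By the Riesz representation theorem, there is $s\in L^2(\mu)$ with $\int s^2d\mu\leq2\Lambda/c^2$ and $\int\varphi^{(k)}d\mu=\int\varphi s\,d\mu$ for all $\varphi$. So the $k$-th distributional derivative of $\mu$ is the finite measure $(-1)^ks\mu$. It follows that $\mu$ has a density $f$, and that $f^{(k)}=(-1)^ksf$ is integrable. Hence $J_k\leq\cI_k(f)=\int s^2d\mu\leq2\Lambda/c^2$.
\end{proof}

\section{Processes approaching the corrected bound}\label{sec:attain}
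The last proof shows what a good reservoir should look like: its surprisal should be spread over $[0,L]$ with a profile of small Fisher information. We now show that every such profile can be used.

\begin{proposition}[Processes with a prescribed profile]\label{prop:upper}
Let $\rho,\rho',k,c$ be as in Theorem \ref{thm:asymptotic}, and let $f$ be admissible in (\ref{eq:Jk}) with $\cI_k(f)<\infty$. Then, as $d\to\infty$,
\begin{equation}\label{eq:upper}
\Sigma_d(\rho\to\rho')~\leq~\frac{c^2\,\cI_k(f)}{2L^{2k}}\left(1+O\Big(\frac{\log L}{\sqrt L}\Big)\right).
\end{equation}
\end{proposition}

Taking the infimum over $f$ gives the upper bound in (\ref{eq:limit}). The choice (\ref{eq:J1}), together with Theorem \ref{thm:explicit}, gives (\ref{eq:limitone}). Proposition \ref{prop:upper} thus completes the proof of Theorem \ref{thm:asymptotic}.

A unitary on $S$ alone moves the support of $\rho$ into that of $\rho'$ at no cost. We may therefore assume that $S$ has dimension $n:=\rank{\rho'}\geq2$, that $\rho={\rm diag}(p_1,\ldots,p_n)$, and that $\rho'={\rm diag}(q_1,\ldots,q_n)$ with all $q_j>0$. Write $a_i=-\log p_i$ for $p_i>0$ and $b_j=-\log q_j$. As before, $A$ and $B$ are the surprisals of $\rho$ and $\rho'$. In this section $L$ is large, and implied constants depend only on $p$, $q$, $k$ and $f$.

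\subsection{A continuous model}
Put
\[
w:=\sqrt L\,,\qquad\delta:=L^{-2k-2}\,,\qquad u:=w\log(1/\delta)\,,\qquad\ell:=L-4u\,.
\]
We stretch $f$ to length $\ell$, shift it, and smooth it with the kernel $\chi(x):=e^{-|x|/w}/(2w)$:
\begin{equation}
F(x)~:=~\int_0^1\chi(x-2u-\ell t)\,f(t)\,dt\,,\qquad\cN(x)~:=~\int_{-\infty}^xe^tF(t)\,dt\,.
\end{equation}
The probability density $F$ is positive and satisfies
\begin{equation}\label{eq:loglip}
F(x+z)~\leq~e^{|z|/w}F(x)\qquad(x,z\in\R)\,.
\end{equation}
In particular $e^xF(x)$ is increasing, and $\cN$ is an increasing bijection from $\R$ onto $(0,\infty)$.

The reservoir will have about $\cN(x)$ levels below energy $x$, so that $F$ approximates its energy distribution at $\beta=1$. In the next lemma, $(\ri,X)$ and $(\rj,X')$ stand for the system label and the reservoir energy before and after the process. Property (ii) says that the number of levels is conserved, which is what will allow a unitary implementation.

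\begin{lemma}[Continuous process]\label{lem:continuous}
There are random variables $\ri,X,\rj,X'$ with the following properties.
\begin{enumerate}
\item[(i)] The variables $\ri$ and $X$ are independent, with distribution $p$ and density $F$. The variable $\rj$ has distribution $q$, and $X'-X=O(1)$ uniformly.
\item[(ii)] Let $Y:=X+a_\ri$. For every bounded interval $C$, every $i$ with $p_i>0$, and every $j$,
\[
\E\big[e^Y\,\mathbf 1_{\{\ri=i,\,X\in C\}}\big]~=~\E\big[e^Y\,\mathbf 1_{\{\rj=j,\,X'\in C\}}\big]~=~\int_Cd\cN\,.
\]
\item[(iii)] $\E[X'-X]\leq\Delta S+\big(c^2/2+O(1/w)\big)\,\cI_k(f)\,\ell^{-2k}$.
\end{enumerate}
Properties (i) and (ii) can be arranged, with the same $F$, for any fixed strictly positive distribution in place of $q$.
\end{lemma}
\begin{proof}
\emph{Construction.} Take $\ri$ and $X$ as in (i). Then $Y$ has density $G(y)=\E F(y-A)$. Define
\[
G_j(z)~:=~F(z)+\E F(z+b_j-A)-\E F(z+b_j-B)\,.
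\]
By (\ref{eq:loglip}), $G_j=(1+O(1/w))F$ uniformly. Since also $\int G_j=1$, each $G_j$ is a positive probability density. Moreover $\sum_jq_jG_j(y-b_j)=G(y)$. Given $\ri$ and $X$, we may thus choose $\rj=j$ with probability $q_jG_j(Y-b_j)/G(Y)$. Then $\rj$ has distribution $q$, and conditionally on $\rj=j$ the variable $Z:=Y-b_\rj$ has density $G_j$. Put
\[
\cN_j(z):=\int_{-\infty}^ze^tG_j(t)\,dt\,,\qquad X':=\cN^{-1}\big(\cN_\rj(Z)\big)\,,\qquad\sigma:=X'-Z\,.
\]

The first expectation in (ii) equals $p_ie^{a_i}\int_Ce^xF(x)\,dx=\int_Cd\cN$. The second has the same value, because $q_je^{b_j}=1$ and the map $\cN^{-1}\circ\cN_j$ carries the measure $d\cN_j$ to $d\cN$. The same change of variables gives
\begin{equation}\label{eq:fluct}
\E\big[e^{-\sigma}\,\big|\,\rj=j\big]~=~\int e^{-x}\,d\cN(x)~=~1\,.
\end{equation}

\emph{The size of $\sigma$.} When $\rj=j$ and $Z=z$, we have $\cN(z+\sigma)-\cN(z)=\cN_j(z)-\cN(z)$. After division by $e^zF(z)$, this reads
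\[
\int_0^\sigma e^t\,\frac{F(z+t)}{F(z)}\,dt~=~\frac{R_j(z)}{F(z)}\,,\qquad R_j(z):=\int_0^\infty e^{-t}\,(G_j-F)(z-t)\,dt\,.
\]
By (\ref{eq:loglip}), $R_j/F=O(1/w)$, and the integrand on the left lies between $e^{-2|t|}$ and $e^{2|t|}$. Hence, uniformly,
\begin{equation}\label{eq:sigma}
\sigma~=~\big(1+O(1/w)\big)\,\frac{R_j(z)}{F(z)}~=~O(1/w)\,.
\end{equation}
Since $X'-X=a_\ri-b_\rj+\sigma$, this proves (i). Up to here no relation between $p$ and $q$ was used.

From (\ref{eq:fluct}) and (\ref{eq:sigma}) we also obtain
\begin{equation}\label{eq:chisquare}
\E[X'-X]-\Delta S~=~\E\sigma~=~\E\big[\sigma-1+e^{-\sigma}\big]~\leq~\Big(\frac12+O(1/w)\Big)\sum_jq_j\int\frac{R_j^2}F\,.
\end{equation}

\emph{Using the moments.} Let $\Gamma$ be an independent exponential variable of mean one. Then
\[
R_j(z)~=~\E F(z+b_j-A-\Gamma)-\E F(z+b_j-B-\Gamma)\,.
\]
The non-negative variables $A+\Gamma$ and $B+\Gamma$ have equal moments below order $k$, and their $k$-th moments differ by $k!\,c$. The function $F$ has the bounded continuous derivative
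\[
F^{(k)}(x)~=~\ell^{-k}\int_0^1\chi(x-2u-\ell t)\,f^{(k)}(t)\,dt\,.
\]
Expand $F$ around $z+b_j$ by Taylor's formula with integral remainder. The polynomial parts cancel, and we are left with
\[
R_j(z)=(-1)^k\int_0^\infty F^{(k)}(z+b_j-t)\,\theta(t)\,dt\,,\qquad\theta(t):=\frac{\E(A+\Gamma-t)_+^{k-1}-\E(B+\Gamma-t)_+^{k-1}}{(k-1)!}\,,
\]
where $x_+^0$ means $\mathbf 1_{\{x>0\}}$. The function $\theta$ does not depend on $L$. It satisfies $\theta(t)=O(e^{-t})$ and $\int_0^\infty\theta=c$.

Let $F_1(x):=\int_0^1\chi(x-2u-\ell t)\,|f^{(k)}(t)|\,dt$. The form of $\chi$ gives
\[
|F^{(k)}(z)|\leq\ell^{-k}F_1(z)\,,\qquad|F^{(k)}(z+y)-F^{(k)}(z)|\leq\big(e^{|y|/w}-1\big)\,\ell^{-k}F_1(z)\,.
\]
Consequently $|R_j|\leq(|c|+O(1/w))\,\ell^{-k}F_1$. By Cauchy--Schwarz,
\[
\frac{F_1(x)^2}{F(x)}~\leq~\int_0^1\chi(x-2u-\ell t)\,\frac{f^{(k)}(t)^2}{f(t)}\,dt\,,
\]
so $\int F_1^2/F\leq\cI_k(f)$. Inserting this into (\ref{eq:chisquare}) proves (iii).
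\end{proof}

\subsection{A finite reservoir and an exact final state}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{The reservoir.} Define $t_0:=u$ and $t_1<t_2<\ldots$ by $\cN(t_l)=\cN(t_0)+l$. Let $d_0$ be the first index with $t_{d_0}\geq L-u$, and put $C_l:=(t_{l-1},t_l]$ for $1\leq l\leq d_0$. As $\cN(x)\leq e^x$, we have $d_0\leq e^{L-u}+1\leq d/n$. For $x\geq u$,
\[
e^xF(x)~\geq~e^uF(u)~\geq~e^u\chi(L)~=~\frac{e^{u-w}}{2w}~\geq~\frac1\delta\,.
\]
So every cell $C_l$ has length at most $\delta$, and $0\leq t_l\leq L$ for $l\leq d_0$.

Let $R_0$ have the Hamiltonian ${\rm diag}(t_1,\ldots,t_{d_0})$, and let $g=(g_l)$ be its thermal distribution at $\beta=1$. We have $e^{-t_l}\leq\int_{C_l}e^{-x}\,d\cN(x)=\Prob(X\in C_l)$, so the partition function is at most one. Therefore
\begin{equation}\label{eq:gibbs}
g_l~\geq~e^{-t_l}~\geq~e^{-\delta}e^{-x}\qquad\text{for all }x\in C_l\,.
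\end{equation}

\emph{A doubly stochastic matrix.} With the variables of Lemma \ref{lem:continuous}, define the $nd_0\times nd_0$ matrix
\[
P_0(j,l'\,|\,i,l)~:=~\E\big[e^Y\,\mathbf 1_{\{\ri=i,\,X\in C_l,\,\rj=j,\,X'\in C_{l'}\}}\big]\,.
\]
Its row and column sums are at most one, by property (ii). So there is a doubly stochastic matrix $P$ with $P\geq P_0$ entrywise. Indeed, if the total deficit is nonzero, add to each entry the product of its row and column deficits divided by the total deficit. Put $\omega:=P(p\otimes g)$.

Let $\cG$ be the event that $X$ and $X'$ both lie in $(t_0,t_{d_0}]$. The variable $X$ is distributed as the sum of a variable in $[2u,L-2u]$ and a variable with density $\chi$, and $X'-X=O(1)$. Hence $\Prob(\cG)=1-O(e^{-u/w})=1-O(\delta)$. From (\ref{eq:gibbs}) and $e^Yp_\ri=e^X$ we get
\[
\omega(j,l')~\geq~e^{-\delta}\,\Prob(\rj=j,\,X'\in C_{l'},\,\cG)\,,\qquad g_l~\geq~e^{-\delta}\,\Prob(X\in C_l,\,\cG)\,.
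\]
In each inequality the left side has total mass $1$ and the right side has total mass $1-O(\delta)$. The two sides are thus within $O(\delta)$ of each other in the $1$-norm. It follows that the system marginal $\hat q$ of $\omega$ satisfies $\|\hat q-q\|_1=O(\delta)$. Since the energies lie in $[0,L]$ and the cells have length at most $\delta$, it also follows that
\begin{equation}\label{eq:heat}
\sum_{j,l'}\omega(j,l')\,t_{l'}-\sum_lg_l\,t_l~=~\E\big[(X'-X)\mathbf 1_\cG\big]+O(L\delta)~=~\E[X'-X]+O(L\delta)\,.
\end{equation}

\emph{Correcting the marginal.} Let $\mathcal K$ be the set of system marginals of $P'(p\otimes g)$, as $P'$ ranges over the doubly stochastic matrices. This set is convex. Fix an $(n-1)$-dimensional simplex of strictly positive distributions with $q$ in its relative interior. The estimate of the marginal above used only properties (i) and (ii), and $g$ does not depend on the target. So $\mathcal K$ contains a point within $O(\delta)$ of each vertex of this simplex. For large $L$ it therefore contains every distribution within a fixed $1$-norm distance $\alpha>0$ of $q$, where we take $\alpha<\min_jq_j$.

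If $\hat q\neq q$, choose a doubly stochastic $P_1$ that produces the marginal $q+\alpha(q-\hat q)/\|q-\hat q\|_1$. Replace $P$ by
\[
(1-\xi)P+\xi P_1\,,\qquad\xi:=\frac{\|q-\hat q\|_1}{\alpha+\|q-\hat q\|_1}=O(\delta)\,.
\]
The marginal of $\omega$ is now exactly $q$. Eq.\ (\ref{eq:heat}) still holds, since its left side changes by at most $\xi L$.

\emph{The unitary.} The last step is a standard use of Horn's theorem and dephasing (cf.\ \cite{SM18}). The vector $\omega$ is majorized by $p\otimes g$. By Horn's theorem \cite{Hor54}, there is a unitary $V$ on $SR_0$ such that $V(\rho\otimes{\rm diag}(g))V^\dagger$ has diagonal $\omega$.

Add to the reservoir an $n$-dimensional factor $R_1$ with zero Hamiltonian, whose thermal state is maximally mixed. After $V$, apply the unitary $|j\rangle|m\rangle\mapsto e^{2\pi\sqrt{-1}\,jm/n}|j\rangle|m\rangle$ to $SR_1$. This removes the off-diagonal entries of the system state and does not affect the reservoir energy. The result is a process with $\dim R=nd_0\leq d$ and with final system state exactly $\rho'$. Its heat is given by (\ref{eq:heat}), so Lemma \ref{lem:continuous}(iii) yields
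\[
\Sigma~\leq~\big(c^2/2+O(1/w)\big)\,\cI_k(f)\,\ell^{-2k}+O(L^{-2k-1})\,.
\]
Since $\ell=L-O(\sqrt L\log L)$, this is (\ref{eq:upper}).
\end{proof}

The reservoir just built depends only on $d$, $n$, $k$ and $f$. With the profile (\ref{eq:J1}), a single sequence of reservoirs is therefore asymptotically optimal for all fixed transformations of an $n$-level system that have $\Delta S\neq0$ and a full-rank final state. Only the unitary has to be adapted.

\section{Open questions}
For fixed $\Delta S\neq0$, the best constant in front of $(\Delta S)^2/\log^2d$ is $2\pi^2$ if the system is restricted to $\log d_S=o(\sqrt{\log d})$, and it is $2$ if $d_S=d$ is allowed. We do not know how the constant behaves between these two regimes.

The numbers $J_k$ are characterized by (\ref{eq:Jk}), but we have evaluated only $J_1$. We also do not expect the error term in (\ref{eq:limitone}) to be optimal. A smaller one would make the constant $2\pi^2$ relevant for reservoirs of moderate size. Lemma \ref{lem:test} holds for every $d$, so its test function could be optimized numerically for this purpose.

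Finally, the reservoirs of Section \ref{sec:attain}, like that of \cite{LP24}, have engineered spectra. Our lower bounds apply to Hamiltonians with local interactions as well, but how closely those can approach them is open.

\begin{thebibliography}{MMO16}
\bibitem[BNW22]{BNW22} P.~Boes, N.~H.~Y.~Ng, H.~Wilming, \emph{The variance of relative surprisal as single-shot quantifier}, PRX Quantum 3, 010325 (2022); arXiv:2009.08391.
\bibitem[Bob24]{Bob24} S.~G.~Bobkov, \emph{Fisher-type information involving higher order derivatives}, arXiv:2412.10200.
\bibitem[ELV10]{ELV10} M.~Esposito, K.~Lindenberg, C.~Van den Broeck, \emph{Entropy production as correlation between system and reservoir}, New J.\ Phys.\ 12, 013013 (2010).
\bibitem[Hor54]{Hor54} A.~Horn, \emph{Doubly stochastic matrices and the diagonal of a rotation matrix}, Amer.\ J.\ Math.\ 76, 620 (1954).
\bibitem[HT01]{HT01} P.~Harremo\"es, F.~Tops{\o}e, \emph{Inequalities between entropy and index of coincidence derived from information diagrams}, IEEE Trans.\ Inf.\ Theory 47, 2944 (2001).
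\bibitem[Hub74]{Hub74} P.~J.~Huber, \emph{Fisher information and spline interpolation}, Ann.\ Statist.\ 2, 1029 (1974).
\bibitem[Lan61]{Lan61} R.~Landauer, \emph{Irreversibility and heat generation in the computing process}, IBM J.\ Res.\ Dev.\ 5, 183 (1961).
\bibitem[LP24]{LP24} P.~Lipka-Bartosik, M.~Perarnau-Llobet, \emph{Minimizing dissipation via interacting environments: Quadratic convergence to Landauer bound}, arXiv:2411.00944.
\bibitem[MMO16]{MMO16} M.~H.~Mohammady, M.~Mohseni, Y.~Omar, \emph{Minimising the heat dissipation of quantum information erasure}, New J.\ Phys.\ 18, 015011 (2016); arXiv:1510.02062.
\bibitem[MS26]{MS26} A.~Mishra, A.~Senthilkumar, \emph{Finite-resource cooling of qudits beyond thermodynamic length}, arXiv:2610.40709.
\bibitem[NS09]{NS09} M.~Nussbaum, A.~Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann.\ Statist.\ 37, 1040 (2009).
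\bibitem[RAM18]{RAM18} J.~G.~Richens, \'A.~M.~Alhambra, L.~Masanes, \emph{Finite-bath corrections to the second law of thermodynamics}, Phys.\ Rev.\ E 97, 062132 (2018).
\bibitem[RW14]{RW14} D.~Reeb, M.~M.~Wolf, \emph{An improved Landauer Principle with finite-size corrections}, New J.\ Phys.\ 16, 103011 (2014); arXiv:1306.4352.
\bibitem[RW15]{RW15} D.~Reeb, M.~M.~Wolf, \emph{Tight bound on relative entropy by entropy difference}, IEEE Trans.\ Inf.\ Theory 61, 1458 (2015); arXiv:1304.0036.
\bibitem[SBC24]{SBC24} R.~Silva, P.~Bakhshinezhad, F.~Clivaz, \emph{Optimal unitary trajectories under commuting target and cost observables; applications to cooling}, arXiv:2412.07291.
\bibitem[SI16]{SI16} Y.~Sakai, K.~Iwata, \emph{Extremal relations between Shannon entropy and $\ell_\alpha$-norm}, arXiv:1601.07678.
\bibitem[SM18]{SM18} J.~Scharlau, M.~P.~M\"uller, \emph{Quantum Horn's lemma, finite heat baths, and the third law of thermodynamics}, Quantum 2, 54 (2018).
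\bibitem[Tar24]{Tar24} P.~Taranto, P.~Lipka-Bartosik, N.~A.~Rodr\'iguez-Briones, M.~Perarnau-Llobet, N.~Friis, M.~Huber, P.~Bakhshinezhad, \emph{Efficiently cooling quantum systems with finite resources: Insights from thermodynamic geometry}, arXiv:2404.06649.
\bibitem[TSL20]{TSL20} A.~M.~Timpanaro, J.~P.~Santos, G.~T.~Landi, \emph{Landauer's principle at zero temperature}, Phys.\ Rev.\ Lett.\ 124, 240601 (2020).
\end{thebibliography}

\end{document}
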